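# Same Cell, Same State: A Short Proof of Size Generalization for Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alokhina and Li (2025) showed that a Transformer evaluated on $n$ sampled tokens is within $\tilde O(n^{-1/(D_\chi+2)}+n^{-\rho})$ of its continuous limit, uniformly over a Lipschitz hypothesis class, and deduced a generalization bound. We give a short proof of both results that keeps the polynomial dependence on the Lipschitz constants. The proof partitions the token space and compares each sampled token with every point of its cell. One elementary inequality for softmax then handles all layers and the pooling step. It needs no Lipschitz estimate for the hidden states and no assumption that $n$ is large. The bounds also improve slightly: $\log n$ becomes $\sqrt{\log n}$ in the discretization error, and $2^\Gamma$ becomes $\sqrt\Gamma$ in the statistical error for $\Gamma$ classes.

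## 1 Introduction

A Transformer accepts any number of tokens, so a model trained on small inputs can be run on large ones. For point clouds and graphs, inputs of different sizes can be regarded as samples of one continuous object. Size generalization then follows if the output on a sample approaches the output on that object, simultaneously for all models that training might select.

Maskey et al. (2022) proved such a result for message passing networks. For attention, one line of work studies continuity in Wasserstein distance (Vuckovic et al., 2020; Castin et al., 2024; Cole et al., 2026). Bohbot et al. (2025) obtain sampling rates for fixed dot-product attention parameters. Levin and Chandrasekaran (2026) treat permutation-invariant Transformers within a general theory of sampling, and Porras-Valenzuela et al. (2026) prove that graph Transformers with convolutional positional encodings converge to a manifold limit.

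The theorem of Alokhina and Li (2025) covers arbitrary Lipschitz logits, general metric spaces, and relative positional encodings that depend on the whole sample. At fixed depth its constants are polynomial in the Lipschitz parameters, although attention exponentiates the logits. Their proof, the only one we know, has three analytic parts: a discretization estimate, a perturbation estimate, and an induction showing that hidden states remain locally Lipschitz. Each part has its own smallness condition.

**Main Contribution.** We replace these three parts by one inequality that has no smallness condition (Lemma 1). This is possible because of a change in the quantity tracked through the network: we compare the discrete hidden state at a token with the continuous hidden state at *all points in the same cell*. A single induction then bounds the output error for every sample (Theorem 3). The only concentration result we import is the Chernoff bound for a binomial variable.

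## 2 Preliminaries

We use the setting of Alokhina and Li (2025). Vector norms are Euclidean, and $\log$ is the natural logarithm.

**The Data Model.** A *continuous tokenset* $\mathcal T=((\chi,\operatorname{dist},\mu),\mathrm f)$ consists of a metric space, a Borel probability measure on it, and features $\mathrm f:\chi\to\mathbb R^{d_h}$. A *sampled tokenset* $T\sim_n\mathcal T$ consists of independent tokens $X_1,\dots,X_n$ with law $\mu$, together with their features. Its empirical measure is $\mu_n$.

**Relative Positional Encodings.** A relative positional encoding (RPE) assigns a vector $\mathsf p_{\mathcal T}(x,y)$ to each pair of points and a vector $\mathsf p_T(X_i,X_j)$ to each pair of tokens. The latter may depend on the entire sample and on further randomness, such as the edges of a random graph.

**The Transformer Architecture.** For logits $s$ and values $V$ on $\chi$, and logits $\hat s$ and values $\hat V$ indexed by $\{1,\dots,n\}$, put
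$$
\mathsf A(s,V)=\frac{\int e^{s}V\,d\mu}{\int e^{s}\,d\mu},\qquad
\hat{\mathsf A}(\hat s,\hat V)=\frac{\sum_j e^{\hat s_j}\hat V_j}{\sum_j e^{\hat s_j}}.
$$

**Definition 1 (Transformer).** A Transformer $\Theta$ with $K\ge1$ layers is specified by maps $\mathsf{logit}^{(k)}$ and $\mathsf v^{(k)}$ for $0\le k<K$, and a map $\mathsf{pool}$. Its hidden states on $\mathcal T$ and $T$ start from $h^{(0)}=\mathrm f$ and $\hat h^{(0)}_i=\mathrm f(X_i)$. The updates are $h^{(k+1)}(x)=\mathsf A(s,V)$ and $\hat h^{(k+1)}_i=\hat{\mathsf A}(\hat s,\hat V)$, where
$$
\begin{aligned}
s(y)&=\mathsf{logit}^{(k)}\big(h^{(k)}(x),h^{(k)}(y),\mathsf p_{\mathcal T}(x,y)\big), & V(y)&=\mathsf v^{(k)}\big(h^{(k)}(y)\big),\\
\hat s_j&=\mathsf{logit}^{(k)}\big(\hat h^{(k)}_i,\hat h^{(k)}_j,\mathsf p_T(X_i,X_j)\big), & \hat V_j&=\mathsf v^{(k)}\big(\hat h^{(k)}_j\big).
\end{aligned}\tag{1}
$$
The outputs are $\Theta(\mathcal T)=\mathsf{pool}\big(\int h^{(K)}d\mu\big)$ and $\Theta(T)=\mathsf{pool}\big(\frac1n\sum_i\hat h_i^{(K)}\big)$.

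**Supervised Learning.** Fix labelled continuous tokensets $(\mathcal T_\gamma,y_\gamma)$ for $\gamma=1,\dots,\Gamma$. To generate an example, draw a class $\gamma\sim\nu$, draw a size $n$ from a distribution $P_{\ge N}$ on the integers exceeding $N\ge1$, and return $T\sim_n\mathcal T_\gamma$ with label $y_\gamma$. A dataset $\Omega$ consists of $m$ independent examples $(T_i,y_{\gamma_i})$. For a bounded loss $\mathcal L$ that is Lipschitz in its first argument, set
$$
R_{\exp}(\Theta)=\mathbb E\,\mathcal L(\Theta(T),y_\gamma),\qquad
R_{\rm emp}(\Theta)=\frac1m\sum_{i=1}^m\mathcal L(\Theta(T_i),y_{\gamma_i}).
$$

## 3 Main Results

**Assumptions.** The next three definitions are the hypotheses of Alokhina and Li. Appendix B explains the normalizations that we make explicit.

**Definition 2 (Admissible tokenset).** Let $C_\chi\ge1$ and $D_\chi\ge0$. We call $\mathcal T$ *$(L_{\rm f},C_\chi,D_\chi)$-admissible* if $\mathrm f$ is $L_{\rm f}$-Lipschitz, $\sup_x\|\mathrm f(x)\|\le1$, and
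$$
\mu(B_{r/2}(x))\ge r^{D_\chi}/C_\chi\qquad\text{for all }x\in\chi,\ 0<r\le1.
$$

**Definition 3 (Stable RPE).** An RPE is *$(\rho,R)$-stable* if there is a constant $C_0\ge1$ such that, for each tokenset $\mathcal T$ under consideration, $T\sim_n\mathcal T$, all $i,j$, and all $t\ge0$,
$$
\Pr\big[\|\mathsf p_T(X_i,X_j)-\mathsf p_{\mathcal T}(X_i,X_j)\|\ge Rn^{-\rho}t\big]\le C_0n^2\big(e^{-t^2}+e^{-t}\big).
$$

**Definition 4 (Hypothesis class).** Fix a $(\rho,R)$-stable RPE for which $\mathsf p_{\mathcal T}$ is $L_{\mathsf p}$-Lipschitz in each variable, and let $L_{\mathsf{logit}},L_{\mathsf v}\ge1$. The class $\mathcal H$ contains all $K$-layer Transformers with this RPE such that:

- each $\mathsf{logit}^{(k)}$ is $L_{\mathsf{logit}}$-Lipschitz in each of its three arguments;
- each $\mathsf v^{(k)}$ is $L_{\mathsf v}$-Lipschitz and vanishes at $0$;
- $\mathsf{pool}$ is $L_{\mathsf{pool}}$-Lipschitz.

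**Main Theorems.** Throughout, let
$$
H=2\cdot13^K\,L_{\mathsf{pool}}\,L_{\mathsf{logit}}^K\,L_{\mathsf v}^{K(K+1)/2}.
$$

**Theorem 1 (Convergence of the Outputs).** *For every admissible $\mathcal T$ and every $n\ge2$,*
$$
\mathop{\mathbb E}_{T\sim_n\mathcal T}\ \sup_{\Theta\in\mathcal H}\|\Theta(\mathcal T)-\Theta(T)\|\ \le\ b(n):=\frac{H_1+H_2\sqrt{\log n}}{n^{1/(D_\chi+2)}}+\frac{H_3\log n}{n^{\rho}},
$$
*where $H_1=(2L_{\rm f}+4L_{\mathsf p})H$, $\ H_2=4C_\chi H$, and $H_3=(8+\log_2C_0)RH$.*

**Theorem 2 (Generalization Error).** *If $\mathcal T_1,\dots,\mathcal T_\Gamma$ are $(L_{\rm f},C_\chi,D_\chi)$-admissible, then*
$$
\mathbb E_\Omega\sup_{\Theta\in\mathcal H}\big|R_{\rm emp}(\Theta)-R_{\exp}(\Theta)\big|\ \le\ 2\|\mathcal L\|_{\rm Lip}\mathop{\mathbb E}_{n\sim P_{\ge N}}b(n)+\|\mathcal L\|_\infty\sqrt{\frac\Gamma m}.
$$

We bound both suprema pointwise by measurable variables, so the expectations may be read as outer expectations.

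### 3.1 Comparison with the Original Proof

**The statements.** Put $H^*=16^{K+1}KL_{\mathsf{pool}}L_{\mathsf{logit}}^KL_{\mathsf v}^{K(K+1)/2}$. Since $H\le H^*/8$, for $n\ge2$ we have
$$
H_1\le H^*(L_{\rm f}+KL_{\mathsf p})\sqrt{C_\chi},\qquad H_2\sqrt{\log n}\le H^*C_\chi\log n,\qquad H_3=O(H^*R),
$$
where the implied constant depends only on $C_0$. The right-hand sides are the coefficients of Alokhina and Li, except that their third coefficient has an additional tail parameter $\tau>2$ as a factor. Also $\sqrt\Gamma\le2^\Gamma$, and the Euclidean norm dominates the maximum norm. Thus our Theorems 1 and 2 imply their Theorems 1 and 2. Corollary 1 below gives their high-probability Theorem 3.

**What is retained.** We take from Alokhina and Li the Voronoi partition at scale $n^{-1/(D_\chi+2)}$, the relative concentration of cell masses, and the multiplicative comparison of exponential sums on a cell. We also use their three-term decomposition of the risk, which builds on Maskey et al. (2022).

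Several other ingredients have precedents. Calder and García Trillos (2022) describe sampling as a short displacement combined with a small change of density. Comparing a discrete and a continuous function at coupled points is the idea behind the $TL^p$ distance of García Trillos and Slepčev (2016). Splitting attention into cluster masses and within-cluster means is common in attention compression (e.g., Lian et al., 2026). Bounding total variation from a one-sided inequality is Doeblin's classical minorization argument.

**What is removed.** Alokhina and Li compare $\hat h^{(k)}_i$ with $h^{(k)}(X_i)$ only. To pass from a sum to an integral they must then control the oscillation of $h^{(k)}$ on a cell. This requires a second induction, followed by a splitting of each layer's error into two terms. Our induction hypothesis already compares $\hat h_i^{(k)}$ with the whole cell, so neither step is needed.

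They also linearize the exponential from both sides, which is valid only for small errors. We use only $e^{-u}\ge1-u$, which always holds. This removes the thresholds on $n$, the restriction on the tail parameter, and the separate treatment of a bad event when taking expectations. Finally, a variance bound replaces the Bretagnolle–Huber–Carol inequality.

## 4 Proof Overview

Consider a finite partition of $\chi$ into Borel cells $I$ of positive measure. Write $x\sim i$ when $x$ and $X_i$ belong to the same cell. The sample enters our estimates only through two numbers, neither of which depends on $\Theta$:
$$
\delta=\min\Big\{1,\ \max_I\Big|\frac{\mu_n(I)}{\mu(I)}-1\Big|\Big\},\qquad
\Delta=\max_{i,j}\|\mathsf p_T(X_i,X_j)-\mathsf p_{\mathcal T}(X_i,X_j)\|.
$$

The first lemma changes the measure, the logits, and the values at the same time.

**Lemma 1 (One-Layer Comparison).** *Let $s$ and $V$ be bounded and measurable, with $\sup_y\|V(y)\|\le B$. Suppose that*
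$$
|s(y)-\hat s_j|\le\eta\quad\text{and}\quad\|V(y)-\hat V_j\|\le\beta\qquad\text{whenever }y\sim j.
$$
*Then $\|\mathsf A(s,V)-\hat{\mathsf A}(\hat s,\hat V)\|\le\beta+4B(\eta+\delta)$.*

The second lemma chooses the partition.

**Lemma 2 (Concentration).** *Let $\mathcal T$ be admissible, $n\ge2$, and $r=n^{-1/(D_\chi+2)}$. There is a deterministic partition as above, with cells of diameter at most $2r$, such that for all $t\ge0$,*
$$
\Pr\big[\delta\ge C_\chi r\sqrt{3t}\,\big]\le2ne^{-t},\qquad
\Pr\big[\Delta\ge Rn^{-\rho}t\big]\le3C_0n^4e^{-t}.
$$

Lemma 1 turns agreement of the hidden states on all pairs $x\sim i$ into agreement on the same pairs one layer later. Averaging before the pooling map is attention with zero logits. Applying the lemma $K+1$ times therefore gives a deterministic bound.

**Theorem 3 (Output Error).** *With the partition of Lemma 2, every realization of $T$ and every $\Theta\in\mathcal H$ satisfy*
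$$
\|\Theta(\mathcal T)-\Theta(T)\|\le H\varepsilon,\qquad\text{where }\ \varepsilon=(2L_{\rm f}+4L_{\mathsf p})r+\delta+\Delta.
$$

Integrating the tails in Lemma 2 gives Theorem 1, and from it Theorem 2. Evaluating the tails gives the following.

**Corollary 1 (High-Probability Bound).** *For admissible $\mathcal T$, $n\ge2$, and $\tau\ge2$, with probability at least $1-4C_0n^{2-\tau}$,*
$$
\sup_{\Theta\in\mathcal H}\|\Theta(\mathcal T)-\Theta(T)\|\le\frac{H_1+H_2\sqrt{\tau\log n}}{n^{1/(D_\chi+2)}}+\frac{2HR\,\tau\log n}{n^\rho}.
$$

All proofs are in Appendix C.

## 5 Discussion and Outlook

The proof shows where each feature of the bound comes from. The constants are polynomial because a relative error in the cell masses remains a relative error after reweighting, however large the logits are. The exponent $1/(D_\chi+2)$ balances the cell size $r$ against the relative fluctuation $(nr^{D_\chi})^{-1/2}$ of a cell count.

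Theorem 3 does not use independence of the tokens, so it applies to any sampling scheme for which $\delta$ and $\Delta$ can be controlled. We have not addressed whether the rate is optimal. We also have not revisited the separate question of which encodings are stable, since stability is a hypothesis of the main theorem.

---

# Appendix

**Overview.** Appendix A records two standard probability facts. Appendix B discusses the conventions in the statements and is not used in the proofs. Appendix C contains the proofs.

## A Preliminaries

**Chernoff bound** (Mitzenmacher and Upfal, 2005, Corollary 4.6). If $Y$ is binomial with mean $a>0$, then
$$
\Pr\big[|Y/a-1|\ge u\big]\le2e^{-au^2/3}\qquad(0\le u\le1).\tag{2}
$$
The case $u=0$ is trivial, and the case $u=1$ follows by letting $u\uparrow1$.

**Tail integration.** If $Z\ge0$, $A\ge1$, and $\Pr[Z\ge t]\le Ae^{-t}$ for all $t\ge0$, then
$$
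\mathbb EZ\le\int_0^\infty\min\{1,Ae^{-t}\}\,dt=\log(eA).\tag{3}
$$

## B Discussion of the Assumptions

**Radii.** Alokhina and Li state the ball condition for all $r\ge0$, which no probability measure satisfies when $D_\chi>0$. Definition 2 asks for it only when $r\le1$.

**The encoding.** All models in $\mathcal H$ share one RPE, as they do in the original proof, where a single event controls the RPE error for the whole class. A learned Lipschitz transformation of the RPE can be included in the logit map.

**The conditions $L_{\mathsf{logit}},L_{\mathsf v}\ge1$ and $n\ge2$.** The Lipschitz parameters are upper bounds, so they can always be raised to $1$. The original proof uses such a normalization implicitly, and its constants require one.

To see this, take $\mu$ uniform on $\{-1,1\}$, $\mathrm f(x)=x$, zero RPE, zero logits, $\mathsf v^{(k)}(h)=L_{\mathsf v}h$, and the identity as pooling map. For $n=2$ the expected error is $L_{\mathsf v}^K/2$. A bound proportional to $L_{\mathsf{logit}}^KL_{\mathsf v}^{K(K+1)/2}$ therefore fails as $L_{\mathsf{logit}}\to0$, and for $K\ge2$ also as $L_{\mathsf v}\to0$.

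For $n=1$ the logarithmic terms vanish. Increasing the distance between the two points while keeping their features then sends $L_{\rm f}$, and with it the original bound, to zero, while the error stays $L_{\mathsf v}^K$. So $n=1$ must be excluded, and it does not occur in the learning task.

## C Deferred Proofs

### C.1 One Layer

**Proof of Lemma 1.** For each cell put
$$
w_I=\int_Ie^s\,d\mu,\qquad \hat w_I=\frac1n\sum_{j:\,X_j\in I}e^{\hat s_j},
$$
and let $a_I=w_I/\sum_Jw_J$ and $\hat a_I=\hat w_I/\sum_J\hat w_J$ be the attention that the cell receives. We claim that
$$
\hat a_I\ge(1-2\eta-2\delta)\,a_I.\tag{4}
$$
This is trivial if $\delta=1$. Otherwise every cell contains a token, and by hypothesis the averages $w_I/\mu(I)$ and $\hat w_I/\mu_n(I)$ are within a factor $e^\eta$ of each other. Hence $e^{-\eta}(1-\delta)w_I\le\hat w_I\le e^\eta(1+\delta)w_I$ for all cells, and so
$$
\frac{\hat a_I}{a_I}\ge e^{-2\eta}\,\frac{1-\delta}{1+\delta}\ge e^{-2\eta}(1-2\delta)\ge e^{-2\eta}-2\delta\ge1-2\eta-2\delta.
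$$
This proves (4). Since $a$ and $\hat a$ are probability vectors, it follows that
$$
\sum_I|a_I-\hat a_I|=2\sum_I(a_I-\hat a_I)_+\le4(\eta+\delta).
$$

Let $u_I$ be the mean of $V$ on $I$ with weights $e^s\,d\mu$. Let $\hat u_I$ be the mean of $\hat V_j$ over $X_j\in I$ with weights $e^{\hat s_j}$, and set $\hat u_I=u_I$ if $I$ contains no token. Then $\|u_I\|\le B$. Also $\|u_I-\hat u_I\|\le\beta$, because in an occupied cell this difference is an average of vectors $V(y)-\hat V_j$ with $y\sim j$. The lemma follows from
$$
\mathsf A(s,V)-\hat{\mathsf A}(\hat s,\hat V)=\sum_I\hat a_I(u_I-\hat u_I)+\sum_I(a_I-\hat a_I)u_I.\qquad\square
$$

### C.2 Uniform Convergence

**Proof of Lemma 2.** If a set of points has pairwise distances greater than $r$, the balls of radius $r/2$ around them are disjoint. By admissibility such a set has at most $C_\chi r^{-D_\chi}\le C_\chi n$ elements. Choose a maximal such set and assign each point of $\chi$ to its nearest element, breaking ties in a fixed order.

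By maximality, every point is within $r$ of its centre, so the cells have diameter at most $2r$. Each cell contains the ball of radius $r/2$ around its centre. Thus the binomial variable $n\mu_n(I)$ has mean at least $nr^{D_\chi}/C_\chi=1/(C_\chi r^2)$. By (2) and a union bound over the cells,
$$
\Pr[\delta\ge u]\le2C_\chi n\exp\Big(-\frac{u^2}{3C_\chi r^2}\Big)
$$
for $0\le u\le1$. The same holds for $u>1$ because $\delta\le1$.

At $u=C_\chi r\sqrt{3t}$ the right side equals $2C_\chi ne^{-C_\chi t}$. For $t\ge1$ this is at most $2ne^{-t}$, since $C_\chi\le e^{(C_\chi-1)t}$. For $t<1$ the claimed bound $2ne^{-t}$ exceeds $1$.

The bound on $\Delta$ follows from Definition 3, a union bound over the $n^2$ pairs, and $e^{-t^2}\le e^{1/4}e^{-t}\le2e^{-t}$. $\square$

**Proof of Theorem 3.** Attention averages its values, so $\|h^{(k)}(x)\|\le L_{\mathsf v}^k$ for all $x$. The space $\chi$ is a finite union of bounded cells, so $\mathsf p_{\mathcal T}$ and the logits are bounded, and all the integrals are finite.

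Let $M_k=(13L_{\mathsf{logit}})^kL_{\mathsf v}^{k(k+1)/2}\ge1$. We prove by induction that
$$
\big\|h^{(k)}(x)-\hat h^{(k)}_i\big\|\le M_k\,\varepsilon\qquad\text{whenever }x\sim i.\tag{5}
$$
For $k=0$ the left side is at most $2L_{\rm f}r\le\varepsilon$.

Assume (5) for $k$, and fix $x\sim i$. For every $y\sim j$, passing through $\mathsf p_{\mathcal T}(X_i,X_j)$ gives
$$
\|\mathsf p_{\mathcal T}(x,y)-\mathsf p_T(X_i,X_j)\|\le4L_{\mathsf p}r+\Delta\le\varepsilon-\delta.
$$
Now use (5) for both $x\sim i$ and $y\sim j$. The logits and values in (1) satisfy the hypotheses of Lemma 1 with
$$
\eta=L_{\mathsf{logit}}(2M_k\varepsilon+\varepsilon-\delta),\qquad\beta=L_{\mathsf v}M_k\varepsilon,\qquad B=L_{\mathsf v}^{k+1}.
$$
Since $L_{\mathsf{logit}},M_k\ge1$, we have $\eta+\delta\le3L_{\mathsf{logit}}M_k\varepsilon$. Therefore
$$
\big\|h^{(k+1)}(x)-\hat h^{(k+1)}_i\big\|\le\big(L_{\mathsf v}+12L_{\mathsf{logit}}L_{\mathsf v}^{k+1}\big)M_k\varepsilon\le M_{k+1}\varepsilon,
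$$
which completes the induction.

Finally, Lemma 1 with zero logits and values $h^{(K)},\hat h^{(K)}$ gives
$$
\Big\|\int h^{(K)}d\mu-\frac1n\sum_i\hat h_i^{(K)}\Big\|\le M_K\varepsilon+4L_{\mathsf v}^K\delta\le2M_K\varepsilon.
$$
Applying $\mathsf{pool}$ finishes the proof, because $H=2L_{\mathsf{pool}}M_K$. $\square$

### C.3 Generalization Bound

**Proof of Theorem 1.** By Lemma 2, we may apply (3) to $\delta^2/(3C_\chi^2r^2)$ and to $\Delta/(Rn^{-\rho})$. Using $(\mathbb E\delta)^2\le\mathbb E\delta^2$ and $n\ge2$, we obtain
$$
\begin{aligned}
\mathbb E\delta&\le C_\chi r\sqrt{3\log(2en)}\le4C_\chi r\sqrt{\log n},\\
\mathbb E\Delta&\le Rn^{-\rho}\log(3eC_0n^4)\le(8+\log_2C_0)Rn^{-\rho}\log n.
\end{aligned}
$$
Hence
$$
H\,\mathbb E\varepsilon\le b(n),\tag{6}
$$
and Theorem 3 gives the claim. $\square$

**Proof of Corollary 1.** In Lemma 2 take $t=\tau\log n$ for $\delta$ and $t=2\tau\log n$ for $\Delta$. The two failure probabilities sum to at most $2n^{1-\tau}+3C_0n^{4-2\tau}\le4C_0n^{2-\tau}$. Now apply Theorem 3. $\square$

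**Proof of Theorem 2.** Let $\hat\nu_\gamma$ be the fraction of examples in class $\gamma$, and put $\ell_\gamma(\Theta)=\mathcal L(\Theta(\mathcal T_\gamma),y_\gamma)$. Let $\varepsilon_i$ be the quantity $\varepsilon$ of Theorem 3 for the $i$-th example. That theorem gives, for all $\Theta\in\mathcal H$,
$$
\begin{aligned}
\Big|R_{\rm emp}(\Theta)-\sum_\gamma\hat\nu_\gamma\ell_\gamma(\Theta)\Big|&\le\|\mathcal L\|_{\rm Lip}\,\frac Hm\sum_{i=1}^m\varepsilon_i,\\
\Big|R_{\exp}(\Theta)-\sum_\gamma\nu_\gamma\ell_\gamma(\Theta)\Big|&\le\|\mathcal L\|_{\rm Lip}\,H\,\mathbb E\varepsilon_1.
\end{aligned}
$$
The two sums over $\gamma$ differ by at most $\|\mathcal L\|_\infty\sum_\gamma|\hat\nu_\gamma-\nu_\gamma|$. None of these three bounds depends on $\Theta$, so their sum bounds $\sup_\Theta|R_{\rm emp}-R_{\exp}|$.

Conditioning on the class and the size, (6) shows that each of the first two bounds has expectation at most $\|\mathcal L\|_{\rm Lip}\,\mathbb E_{n\sim P_{\ge N}}b(n)$. For the third, $\hat\nu_\gamma$ has mean $\nu_\gamma$ and variance at most $\nu_\gamma/m$. Two applications of Cauchy–Schwarz give
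$$
\sum_\gamma\mathbb E|\hat\nu_\gamma-\nu_\gamma|\le\sum_\gamma\sqrt{\frac{\nu_\gamma}m}\le\sqrt{\frac\Gamma m}.\qquad\square
$$
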